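\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\title{How Far Beyond Fixed Representations\\ Can Convex Optimization Go?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RedEx architecture of Daniely, Schain and Yehudai learns a deep representation by solving one convex program per layer. We ask whether a better convex formulation could do without the layers, and show that it cannot. We consider all methods that solve $k$ stochastic convex programs in sequence, with arbitrary computation between them. The cost of a program is its Lipschitz constant times its diameter, divided by its accuracy. For every input distribution, we prove that a class can be learned in a noise-tolerant way by $k$ programs of polynomial cost and dimension if and only if it can be learned with $O(k)$ rounds of statistical queries. For staircase functions on $d$ variables, and for a noiseless variant of them, the optimal cost is $d^{\Theta(\sqrt{d/k})}$. Thus a single convex program, of any dimension, needs cost $d^{\Omega(\sqrt d)}$. In contrast, $d/2$ RedEx programs of polynomial cost suffice, and this number is optimal up to a constant factor. Finally, under label noise of rate $\eta$, we show that each round of adaptivity inside a convex program multiplies its cost by $(1-\eta)/(1-2\eta)$, and that this factor is sharp.
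\end{abstract}

\section{Introduction}

Convex learning problems come with guarantees that neural networks lack. Their best known instances, kernels and random features, do not learn a representation and are provably weaker than neural networks. \citet{redex} showed that this weakness is not shared by all convex methods. Each layer of their Reduced Extractor-Expander (RedEx) is trained by a semidefinite program that selects features, and a stack of such layers learns functions that no fixed representation can. They point to greedy layerwise training as a caveat, and propose to look for richer architectures based on convex optimization.

Existing lower bounds say little about where this search ends. Lower bounds for kernels do not apply once the solution of a program is used as a representation. Lower bounds for convex relaxations that go through statistical queries apply to problems that are hard for all statistical query algorithms, layerwise ones included. This leaves the following question.

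\begin{quote}
\emph{How much representation learning can one convex program do? In particular, can a long sequence of convex layers always be replaced by a few well designed convex programs?}
\end{quote}

We answer the first question with a characterization, and the second in the negative. We place no restriction on the architecture, on the form of the convex loss and constraints, or on how a solution is turned into features. We only charge each program for the quantity that controls its standard sample complexity bound. Our contributions are:

\begin{enumerate}
\item \textbf{A characterization.} For any input distribution, noise-tolerant learning with $k$ convex programs of polynomial cost and dimension is equivalent to learning with $O(k)$ rounds of statistical queries (Theorem~\ref{thm:char}). In this sense one convex program is worth a constant number of gradient steps.
\item \textbf{Layers are necessary.} The optimal cost of learning staircase functions with $k$ convex programs is $d^{\Theta(\sqrt{d/k})}$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound holds in every dimension, and also for a class of Boolean functions with no noise. A rounded form of layerwise RedEx has polynomial cost and uses the optimal number of programs, up to a constant (Theorem~\ref{thm:redex}).
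\item \textbf{The exact price of adaptivity.} Under noise of rate $\eta$, every convex program of cost $N$ can be solved in about $\log N/\log\frac{1-\eta}{1-2\eta}$ rounds (Theorem~\ref{thm:unroll}). We construct programs that attain this rate, including the base of the logarithm (Theorem~\ref{thm:sharp}).
\end{enumerate}

The lower bounds rest on one observation. A convex loss is convex on the wrong label too. Hence, when labels are noisy, the curvature of the objective is known in advance up to a multiplicative factor, and few rounds of access to the labels are needed to find its minimum.

\subsection{Related Works}

\paragraph{Limitations of fixed representations.}
Lower bounds for linear predictors over fixed features go back to \citet{bendavid}, and underlie many separations from neural networks \citep[e.g.][]{kamath,parities}. Recently \citet{barzilai}, building on work of Patel, obtained a separation that is distribution-free. Our separation is for a specific distribution, but it is from a much larger family of methods, which do learn features. \citet{long} showed that label noise defeats convex margin losses over given features. That obstruction does not apply here, since we allow the solution to be post-processed.

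\paragraph{Convex and layerwise representation learning.}
Convex formulations of neural networks were studied by \citet{livni14}, \citet{bach}, \citet{ccnn} and \citet{pilanci}, among others. Staircase functions were introduced by \citet{staircase} as a model of hierarchy that layerwise training exploits; see also \citet{merged}. \citet{daniely26} learns label hierarchies of polynomial depth layer by layer, and \citet{ren} separate networks of constant and logarithmic depth. We bound the number of optimization stages, and leave the depth of the predictor free.

\paragraph{Statistical queries and convex optimization.}
\citet{fpv} and \citet{fgv} solve stochastic convex programs with the statistical queries of \citet{kearns}, and deduce lower bounds for convex relaxations. We follow this scheme. Their simulations use polynomially many rounds, so they give no super-polynomial bound for a problem that is easy for statistical queries. We know of no earlier bound of that kind against general convex programs. The need for more than one round was shown by \citet{klnrs} for masked parities and by \citet{dagan} for convex optimization. \citet{livni22} embeds adaptive queries in the trajectory of gradient descent on a convex function, for oracles with local access. We need to embed them in the minimizer of a function that is fixed in advance.

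\paragraph{Preconditioning.}
Algorithm~\ref{alg} is the Bregman gradient method, and its convergence proof is the standard one under relative smoothness and relative strong convexity \citep{bbt,lfn}. Preconditioning with a similar loss is also known \citep{hendrikx}. This includes losses built from unlabeled data, when the Hessian does not depend on the labels \citep{woodworth}. What we add is that label noise supplies such a preconditioner for \emph{every} convex loss, and that this limits what convex programs can learn.

\section{Notations and Settings}

The input space $\Xcal$ is finite, and $\Zcal=\Xcal\times\{\pm1\}$. Examples are drawn from a distribution $\Dcal$ on $\Zcal$ whose marginal on $\Xcal$ is $\mu$. All learners may depend on $\mu$, which only strengthens the lower bounds. We write $\|\cdot\|$ for the Euclidean norm, $[u]_+=\max(u,0)$ and $\chi_S(\bx)=\prod_{i\in S}x_i$. For a loss $\ell$ we write $\ell_\Dcal(\theta)=\E_{z\sim\Dcal}\,\ell(\theta;z)$.

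For $0<\eta<1/2$, we call $\Dcal$ \emph{$\eta$-noisy} if $\eta\le\Pr(y=1\mid\bx)\le1-\eta$ for all $\bx$, and we set
\[
q=\frac{1-2\eta}{1-\eta},\qquad\text{so that}\qquad 1-q\ge\eta .
\]
The main example is a Boolean target with \emph{noise of rate $\eta$}, where each label is flipped independently with probability $\eta$. The \emph{error} of a Boolean predictor is the probability under $\mu$ that it differs from the target.

An \emph{$(r,n,\tau)$-query algorithm}, for $0<\tau\le1$, is a randomized procedure that runs for $r$ rounds. In each round it chooses $g:\Zcal\to[-1,1]^n$, and an oracle returns a vector within $\tau$ of $\E_\Dcal g$ in every coordinate. Its guarantees must hold for every such oracle. As usual in this model, internal computation is free.

\section{Multi-Stage Convex Methods}

Our basic object is the convex-Lipschitz-bounded learning problem \citep{ssbd}.

\begin{definition}[Convex program]
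A \textbf{convex program} of dimension $n$ consists of:
\begin{enumerate}
\item A nonempty compact convex set $\Theta\subset\reals^n$ of diameter at most $B$.
\item A loss $\ell:\Theta\times\Zcal\to\reals$ such that $\ell(\cdot;z)$ is convex and $G$-Lipschitz for every $z$.
\item An accuracy $\epsilon>0$.
\end{enumerate}
A \textbf{solution} is any $\theta\in\Theta$ with $\ell_\Dcal(\theta)\le\min_\Theta\ell_\Dcal+\epsilon$. The \textbf{cost} of the program is $GB/\epsilon$.
\end{definition}

Regularizers are included in $\ell$. If the cost is $N$, then stochastic gradient descent finds a solution with probability $1-\delta$ from $O(N^2\log(1/\delta))$ examples, in any dimension.

\begin{definition}[$k$-stage convex method]
A \textbf{$k$-stage convex method} of cost $N$ is a randomized procedure that submits $k$ convex programs of cost at most $N$, one after the other, and receives a solution of each. Every program, and the final output, is an arbitrary function of the earlier solutions and of the random bits. Its guarantees must hold for every \textbf{solver}, that is, for every rule that picks a solution given $\Dcal$ and the programs submitted so far.
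\end{definition}

A kernel method with features of norm $M_1$, weights of norm $M_2$ and a convex $1$-Lipschitz loss has one stage and cost $O(M_1M_2/\epsilon)$. Estimating a mean $\E g$ is a convex program, with loss $\|\theta-g(z)\|^2$. So any spectral method or semidefinite relaxation that works from approximate moments has one stage. An approximate population gradient step on an arbitrary network, followed by fitting the output layer, has two stages.

A RedEx layer with scalar output, square loss and width $M$, on top of a representation $\Psi$, solves
\begin{equation}\label{eq:redex}
\min\ \E\left(\Psi(\bx)^\top A\Psi(\bx)-y\right)^2\qquad\text{s.t.}\quad -R\preceq A\preceq R,\quad \mathrm{Tr}(R)\le M,
\end{equation}
possibly with a Frobenius regularizer. It then builds an extractor $V$ from the solution and passes on $(V\Psi)^{\otimes2}$. Thus RedEx with $k$ layers has $k$ stages.

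\begin{remark}\label{rem:exact}
Some charge for accuracy is unavoidable. Take the one-dimensional loss $(\theta-w(z))^2$, where the values $w(z)$ decrease very fast along an ordering of $\Zcal$. Its exact empirical minimizer encodes the whole sample, so post-processing could run any learning algorithm. Our model describes methods whose guarantee follows from approximately minimizing the expected loss.
\end{remark}

\section{Convex Stages and Rounds of Queries}\label{sec:rounds}

In this section we compare convex programs with rounds of queries, in both directions. We start by solving an arbitrary convex program in few rounds.

After rescaling $\theta$ and $\ell$, a program of cost at most $N$ has $G=B=1$ and $\epsilon\ge1/N$. We call such a program \emph{normalized}. Let $\psi(s)=Ns^2/2$ for $s\le1/N$ and $\psi(s)=s-1/(2N)$ otherwise, and define
\[
\bar\ell(\theta;z)=\min_{u\in\Theta}\ \ell(u;z)+\psi(\|\theta-u\|).
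\]
This is the Moreau envelope of a convex $1$-Lipschitz extension of $\ell$. It is convex and $1$-Lipschitz on $\reals^n$, and its gradient is $N$-Lipschitz. Since $\psi(s)\ge s-\frac1{2N}$, on $\Theta$ we have $\ell-\frac1{2N}\le\bar\ell\le\ell$. Therefore
\begin{equation}\label{eq:smooth}
\text{every $\theta\in\Theta$ with $\bar\ell_\Dcal(\theta)\le\min\nolimits_\Theta\bar\ell_\Dcal+\tfrac1{2N}$ is a solution.}
\end{equation}
For a differentiable $K$, let $B_K(u,\theta)=K(u)-K(\theta)-\inner{\nabla K(\theta),u-\theta}$ be its Bregman divergence. Algorithm~\ref{alg} runs gradient descent in the geometry of the loss on random labels. Only the gradient estimates use the true labels. The starting point and all ties are chosen by a fixed rule.

\begin{algorithm}[ht]
\caption{Descent preconditioned by random labels}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} The marginal $\mu$, a noise level $\eta$ and a number of steps $T$.
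\STATE \textbf{Input:} A normalized convex program.
\STATE Let $K(\theta)=(1-\eta)\,\E_{\bx\sim\mu}\left[\bar\ell(\theta;\bx,1)+\bar\ell(\theta;\bx,-1)\right]$, and pick $\theta_0\in\Theta$.
\FOR{$t=0,\dots,T-1$}
\STATE Obtain an estimate $g_t$ of $\nabla\bar\ell_\Dcal(\theta_t)$.
\STATE Let $\theta_{t+1}$ minimize $\inner{g_t,\theta}+B_K(\theta,\theta_t)$ over $\theta\in\Theta$.
\ENDFOR
\STATE \textbf{Output:} $\theta_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unroll}
For every convex program of dimension $n$ and cost at most $N\ge1$, Algorithm~\ref{alg} with
\[
T=\left\lceil\frac{\ln(16N)}{\ln(1/q)}\right\rceil
\]
is a $\big(T,n,\frac{\eta}{4N\sqrt n}\big)$-query algorithm that finds a solution for every $\eta$-noisy $\Dcal$ with marginal $\mu$.
\end{theorem}

Neither smoothness nor strong convexity is assumed, and $T$ does not depend on the dimension. Conversely, several rounds of arbitrary queries fit in one convex program.

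\begin{theorem}\label{thm:merge}
For every $(kr,n,\tau)$-query algorithm and $\delta\in(0,1/2)$, there is a $k$-stage convex method of dimension $rn$ and cost $\left(\frac{krn}{\tau\delta}\right)^{O(r)}$ with the following property. For every $\Dcal$ and every solver, with probability at least $1-\delta$ its output equals that of the query algorithm run with a valid randomized oracle.
\end{theorem}

The two theorems meet under the standard notion of noise tolerance \citep{kearns}, which allows resources polynomial in $1/(1-2\eta)$.

\begin{theorem}[Characterization]\label{thm:char}
Let $\Hcal_d$ be classes of Boolean functions, let $\mu_d$ be arbitrary input distributions, and let $1\le k(d)\le\poly(d)$. The following are equivalent, where constants and polynomials may depend on $\gamma$.
\begin{enumerate}
\item For every $\gamma>0$ and every noise rate $\eta<1/2$, some $k$-stage convex method with cost and dimension $\poly\big(d,\frac1{1-2\eta}\big)$ learns $\Hcal_d$ under that noise to expected error $\gamma$.
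\item For every $\gamma>0$, some $\big(O(k),\poly(d),1/\poly(d)\big)$-query algorithm learns $\Hcal_d$ from noiseless labels to expected error $\gamma$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:rounds}. Theorem~\ref{thm:char} implies that the number of stages of a noise-tolerant method can be divided by any constant, at a polynomial price. We show next that in general no more can be saved.

\section{Layerwise Training surpasses Shallow Convex Methods}\label{sec:stairs}

Let $L=2^b$ and $d=2L$, and assume throughout that $d$ is larger than a universal constant. The unknown is a sequence $\pi=(\pi_1,\dots,\pi_L)$ of distinct elements of $[d]$. Let $S_i=\{\pi_1,\dots,\pi_i\}$, and define the staircase function
\[
f_\pi(\bx)=\frac1L\sum_{i=1}^L\chi_{S_i}(\bx)=\frac1L\left(x_{\pi_1}+x_{\pi_1}x_{\pi_2}+\dots+x_{\pi_1}\cdots x_{\pi_L}\right).
\]
We consider two learning problems. In both, the input is uniform and the label is $y=\chi_{S_J}(\bx)$.
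\begin{enumerate}
\item In the \emph{noisy staircase}, the input is $\bx\in\{\pm1\}^d$, and $J\in[L]$ is uniform, independent of $\bx$ and hidden.
\item In the \emph{noiseless staircase}, the input is $(\bx,\bx^1,\dots,\bx^b)\in(\{\pm1\}^d)^{b+1}$, and the binary digits of $J-1$ are $(1-\chi_{S_L}(\bx^u))/2$ for $u\in[b]$. The label is a Boolean function $h_\pi$ of the input, with a circuit of size $O(d\log d)$.
\end{enumerate}
In both problems $\E[y\mid\bx]=f_\pi(\bx)$. Among predictors with $\E h^2\le1$, the best correlation $\E[yh]$ is $1/\sqrt L$ in the first problem and $1$ in the second. Knowing $\pi$ is enough to attain it.

Both problems are easy for layerwise training. We use RedEx with two changes: the input is passed to every layer, and the extractor is rounded to two coordinates. Set $u_0=1$. Layer $t$ solves \eqref{eq:redex} with $\Psi=(\bx,u_{t-1})$, $M=1$ and accuracy $1/(9L^2)$. Among the indices $i$ not chosen before, it chooses the one for which $u_{t-1}x_i$ has the largest Fourier coefficient in the fitted polynomial. It then sets $u_t=u_{t-1}x_i$.

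\begin{theorem}\label{thm:redex}
In both problems, this method recovers $\pi$ with $d/2$ stages of cost $O(d^4)$.
\end{theorem}

Our main lower bound says that no convex method of polynomial cost is much shallower.

\begin{theorem}\label{thm:lower}
Let $1\le k\le d/500^2$. Consider a $k$-stage convex method, of any dimension and of cost at most
\[
d^{\frac1{500}\sqrt{d/k}},
\]
that outputs a predictor $h$ with $\E h^2\le1$. In each of the two problems there are $\pi$ and a solver for which the expected value of $\E[yh]$ is at most $0.2/\sqrt L$. In particular, a Boolean $h$ has expected error at least $\frac12-\frac{0.1}{\sqrt L}$ on the noiseless staircase.
\end{theorem}

So polynomial cost requires $\Omega(d)$ stages, and a bounded number of stages requires cost $d^{\Omega(\sqrt d)}$. The square root is the correct dependence.

\begin{theorem}\label{thm:upper}
For every $1\le k\le L$ there is a $k$-stage convex method with cost and dimension $d^{O(\sqrt{d/k})}$ that recovers $\pi$ in both problems.
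\end{theorem}

\subsection{On the proof of Theorem~\ref{thm:lower}}

The three theorems are proved in Appendix~\ref{app:stairs}. Suppose that the cost is $d^a$. A gradient that is computed from the first $j$ stairs, to accuracy $d^{-O(a)}$, reveals only $O(a)$ further stairs. Next, $|f_\pi|\le d^{-\Omega(1)}$ on almost all inputs, so the noisy staircase behaves like an $\eta$-noisy distribution with $q=d^{-\Omega(1)}$. Algorithm~\ref{alg} therefore solves each program with $O(a)$ gradients. Altogether $k$ programs climb $O(ka^2)$ stairs, which forces $a=\Omega(\sqrt{d/k})$.

Theorem~\ref{thm:unroll} does not apply to the noiseless staircase, so we solve the program of the noisy staircase instead. The resulting point does not reveal $S_L$, and hence the two objectives have nearly the same gradient there. By convexity, one gradient certifies global optimality. So the point solves the noiseless program too, however different the two objectives are elsewhere.

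\section{Extensions and Discussion}\label{sec:ext}

\subsection{The Exact Price of a Round}

Theorem~\ref{thm:unroll} says that each round of adaptivity inside a convex program multiplies its cost by at least $1/q=(1-\eta)/(1-2\eta)$. Theorem~\ref{thm:merge} pays a polynomial factor per round. The next theorem shows that the factor $1/q$ is attained, for every noise rate.

\begin{theorem}\label{thm:sharp}
Let $0<\eta<1/2$, $1\le k<r$, $m=\lceil r/k\rceil$ and $d\ge2\log_2\frac{100r}{\eta q^r}$. There are a class of Boolean functions and an input distribution, depending only on $r$ and $d$, such that under noise of rate $\eta$:
\begin{enumerate}
\item A $k$-stage convex method of cost $\poly(r,d)\cdot q^{-m}$ identifies the target. Its programs have dimension $\poly(r,d)$ and their losses can be evaluated in polynomial time.
\item Every $k$-stage convex method of cost at most $q^{-(m-1)}/16$ has expected error at least $1/5$ for some target and some solver.
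\end{enumerate}
\end{theorem}

For fixed $\eta$ and $d=\Theta(r)$, the optimal cost is therefore $\big(\frac{1-\eta}{1-2\eta}\big)^{r/k}$ up to a factor polynomial in $r$. The proof is in Appendix~\ref{app:sharp}. The class is a chain of masked parities in the spirit of \citet{klnrs}. The loss is a sum of exponentially many hinges indexed by codewords, few of which are active at once. \citet{feldman16} used a related device for a different purpose.

\subsection{Other Geometries and Benign Solvers}

\paragraph{Other geometries.}
The Euclidean norm is not essential. Suppose only that $\Theta\subset\reals^n$ is a convex body and that the losses are convex with values in $[0,1]$. By John's theorem we may assume that $\Theta$ lies between the balls of radius $1$ and $n$ around the origin. On $(1-\epsilon/2)\Theta$ the losses are $2/\epsilon$-Lipschitz, and the optimal value grows by at most $\epsilon/2$. So accuracy $\epsilon$ is obtained from a program of cost $8n/\epsilon^2$, and our lower bounds apply to this quantity.

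\paragraph{Benign solvers.}
For strongly convex programs, such as regularized RedEx, a small random perturbation can replace the worst-case solver. Suppose that the normalized objectives are $1/N$-strongly convex. Suppose also that each stage returns the exact minimizer of $\ell_\Dcal$ plus Gaussian noise of covariance $N^{-2}I$. Any solution at accuracy $1/(2N^3d^4)$ is within $1/(Nd^2)$ of the minimizer. After the noise is added, the two points are within $d^{-2}$ in total variation. By coupling the stages, the conclusion of Theorem~\ref{thm:lower} holds for this solver, up to an additive $2/d$, whenever $2N^3d^4$ is below the stated cost.

\subsection{Conclusions and Future Work}

Convex programs can learn representations, but with tolerance to noise each program of polynomial cost is worth only a constant number of rounds of queries. On staircases, no richer convex formulation can reduce the number of layers of the rounded RedEx method by more than a constant factor at polynomial cost.

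Our model leaves out losses that couple many examples, and arguments that use an empirical minimizer beyond its expected loss (Remark~\ref{rem:exact}). The programs of Theorems~\ref{thm:merge}, \ref{thm:upper} and~\ref{thm:sharp} are built to show tightness and are not meant for practice. Two questions remain open. One is to characterize convex methods that are not required to tolerate noise. The other is whether many stages can be necessary for a class that statistical queries learn under every input distribution.

\appendix

\section{Proofs from Section~\ref{sec:rounds}}\label{app:rounds}

\subsection{Proof of Theorem~\ref{thm:unroll}}

\begin{lemma}\label{lem:descent}
Let $\Dcal$ be $\eta$-noisy with marginal $\mu$, and let $F=\bar\ell_\Dcal$. If $T\ge1$ and $\|g_t-\nabla F(\theta_t)\|\le\tau$ for all $t<T$, then
\[
F(\theta_T)-\min_\Theta F\le4q^T+\frac{\tau}{1-q}.
\]
\end{lemma}

\begin{proof}
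Let $\nu(\bx,y)=(1-\eta)\mu(\bx)$, so that $K=\sum_z\nu(z)\bar\ell(\cdot;z)$. Since $\Dcal$ is $\eta$-noisy, $0\le\nu-\Dcal\le q\nu$. Let $H=K-F$. The Bregman divergence is linear in the function, and is nonnegative for each $\bar\ell(\cdot;z)$. Hence
\begin{equation}\label{eq:rel}
0\le B_H\le qB_K .
\end{equation}
Let $\theta^*$ minimize $F$ on $\Theta$. The optimality of $\theta_{t+1}$ gives
$\inner{g_t+\nabla K(\theta_{t+1})-\nabla K(\theta_t),\theta^*-\theta_{t+1}}\ge0$. As $\Theta$ has diameter at most $1$,
\[
\inner{\nabla K(\theta_{t+1})-\nabla H(\theta_t),\theta^*-\theta_{t+1}}\ge-\tau .
\]
By the definition of the divergences,
\begin{align*}
\inner{\nabla K(\theta_{t+1}),\theta^*-\theta_{t+1}}&=K(\theta^*)-K(\theta_{t+1})-B_K(\theta^*,\theta_{t+1}),\\
\inner{\nabla H(\theta_t),\theta^*-\theta_{t+1}}&=H(\theta^*)-H(\theta_{t+1})-B_H(\theta^*,\theta_t)+B_H(\theta_{t+1},\theta_t).
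\end{align*}
Subtracting and using \eqref{eq:rel},
\[
\big(F(\theta_{t+1})-F(\theta^*)\big)+B_K(\theta^*,\theta_{t+1})\le qB_K(\theta^*,\theta_t)+\tau .
\]
Both terms on the left are nonnegative. Also $B_K(\theta^*,\theta_0)\le4$, because $K$ is $2$-Lipschitz. The lemma follows by induction.
\end{proof}

To prove the theorem, query the coordinates of $\nabla\bar\ell(\theta_t;z)$, which lie in $[-1,1]$. The Euclidean error is at most $\tau=\eta/(4N)$. Each term in Lemma~\ref{lem:descent} is then at most $1/(4N)$, and \eqref{eq:smooth} applies. \qed

\subsection{Merging several rounds into one program}

The next lemma is used for Theorems~\ref{thm:merge} and~\ref{thm:upper}. Let $\|\cdot\|_\circ$ be the $\ell_1$ or the $\ell_\infty$ norm on $\reals^n$. Let $C$ be a nonempty compact convex subset of its unit ball, and let $0<\kappa\le1\le\Lambda$. Suppose that we are given:
\begin{enumerate}
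\item A function $\Omega$ that is $C^2$ near $C$, is $1$-Lipschitz on $C$ for $\|\cdot\|_\circ$, and satisfies $\nabla^2\Omega[v,v]\ge\kappa\|v\|_\circ^2$ on $C$.
\item For each $t\in[r]$, finitely many $C^2$ \emph{gates} $\phi_{t,a}:\reals^n\to[0,1]$, whose closed supports meet $C$ in pairwise disjoint sets. They satisfy $|\inner{\nabla\phi_{t,a},v}|\le\Lambda\|v\|_\circ$ and $|\nabla^2\phi_{t,a}[v,v]|\le\Lambda^2\|v\|_\circ^2$.
\item For each $t\in[r]$ and each sequence $a_{<t}=(a_1,\dots,a_{t-1})$, a map $g_{a_{<t}}:\Zcal\to\reals^n$ whose values have dual norm at most $1$.
\end{enumerate}
We call $(a_1,\dots,a_r)$ a \emph{clean path} for $\Dcal$ if for every $t$,
\[
\phi_{t,a_t}(u_t)=1,\qquad\text{where}\quad u_t=\operatorname*{argmin}_{u\in C}\ \Omega(u)-\inner{u,\E_\Dcal\, g_{a_{<t}}}.
\]

\begin{lemma}\label{lem:merge}
There is a convex program on $C^r$, of cost at most $n(24r\Lambda^2/\kappa^2)^{r+2}$, with the following property. If $(a_1,\dots,a_r)$ is a clean path for $\Dcal$ and $(\theta_1,\dots,\theta_r)$ is a solution, then $a_t$ is the unique index with $\phi_{t,a_t}(\theta_t)>0$.
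\end{lemma}

\begin{proof}
Let $w=\kappa^2/(24r\Lambda^2)$ and $\epsilon=\kappa w^r/(8\Lambda^2)$, and define
\[
\ell(\theta;z)=\sum_{t=1}^rw^t\Big[\Omega(\theta_t)-\sum_{a_{<t}}\inner{\theta_t,g_{a_{<t}}(z)}\prod_{i<t}\phi_{i,a_i}(\theta_i)\Big].
\]
Near any point of $C^r$, all terms of the inner sum but at most one vanish identically. Fix a direction $v=(v_1,\dots,v_r)$ and let $\sigma_t=\sum_{i<t}\|v_i\|_\circ$. Along $v$, the first two derivatives of the product of gates are bounded by $\Lambda\sigma_t$ and $\Lambda^2\sigma_t^2$. So the second derivative of the $t$-th bracket is at least
\[
\kappa\|v_t\|_\circ^2-2\Lambda\sigma_t\|v_t\|_\circ-\Lambda^2\sigma_t^2\ \ge\ \frac\kappa2\|v_t\|_\circ^2-\frac{3r\Lambda^2}{\kappa}\sum_{i<t}\|v_i\|_\circ^2 .
\]
We sum with the weights $w^t$ and use $\sum_{t>i}w^t\le2w^{i+1}$. This gives
\begin{equation}\label{eq:strong}
\nabla^2\ell[v,v]\ge\sum_iw^i\Big(\frac\kappa2-\frac{6r\Lambda^2w}\kappa\Big)\|v_i\|_\circ^2\ge\frac{\kappa w^r}4\sum_i\|v_i\|_\circ^2 .
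\end{equation}
In particular $\ell(\cdot;z)$ is convex. Its first derivative along $v$ is at most $2\Lambda\sum_i\|v_i\|_\circ\le2\Lambda\sqrt{rn}\|v\|$, and the diameter of $C^r$ is at most $2\sqrt{rn}$. So the cost is at most $32\Lambda^3rn/(\kappa w^r)\le nw^{-r-2}$.

Now take a clean path and let $u=(u_1,\dots,u_r)$. The gate $\phi_{t,a_t}$ attains its maximum at $u_t$, so its gradient vanishes there. Hence the $t$-th block of $\nabla\ell_\Dcal(u)$ is $w^t(\nabla\Omega(u_t)-\E_\Dcal\, g_{a_{<t}})$. By the definition of $u_t$, the point $u$ satisfies the first order optimality condition on $C^r$. By \eqref{eq:strong}, every solution has $\frac{\kappa w^r}8\|\theta_t-u_t\|_\circ^2\le\epsilon$, that is, $\|\theta_t-u_t\|_\circ\le1/\Lambda$. Taylor's theorem gives $\phi_{t,a_t}(\theta_t)\ge1/2$, and the other gates vanish at $\theta_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:merge}}

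Fix the random bits of the query algorithm. For each round $t$, draw an independent uniform shift $\xi_t\in[0,\tau)$. Consider the oracle that answers round $t$ with the point of the grid $(\xi_t+\tau\mathbb Z)^n$ nearest to the true mean. This oracle is valid. Let $\delta'=\delta/(2krn)$. The true mean in round $t$ does not depend on $\xi_t$. So with probability at least $1-\delta$, every coordinate of every true mean is within $(1/2-\delta')\tau$ of its answer.

We split the rounds into $k$ groups of $r$, and apply Lemma~\ref{lem:merge} to each group in turn. Use the $\ell_\infty$ norm, $C=[-1,1]^n$, $\Omega(u)=\|u\|^2/(2n)$ and $\kappa=1/n$. Let $g_{a_{<t}}$ be $1/n$ times the query that follows the answers of the earlier groups and $a_{<t}$, or zero if there is no such query. Then $u_t$ is the true mean of that query.

Let $\phi:\reals\to[0,1]$ be a $C^2$ function whose closed support lies in $(-\frac12,\frac12)$, which equals $1$ on $[-\frac12+\delta',\frac12-\delta']$, and whose first two derivatives are $O(1/\delta')$ and $O(1/\delta'^2)$. For the grid points $a$ within $\ell_\infty$ distance $\tau/2$ of $C$, let $\phi_{t,a}(u)=\prod_j\phi((u_j-a_j)/\tau)$. We may take $\Lambda=O(n/(\tau\delta'))$. On the event above, the answers of the oracle form a clean path in each group. So the method recovers all of them, and can return the output of the query algorithm. \qed

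\subsection{Proof of Theorem~\ref{thm:char}}

Assume item 1, and use it with $1-2\eta=1/d$. Then $q\le2/d$, and the cost and dimension are $\poly(d)$. By Theorem~\ref{thm:unroll}, each stage is solved in $O(1)$ rounds of $\poly(d)$ queries with tolerance $1/\poly(d)$. A query $g$ to the noisy distribution has the same mean as the query $(1-\eta)g(\bx,y)+\eta g(\bx,-y)$ to the noiseless one. This gives item 2.

Assume item 2, with error $\gamma/2$. For a query $g$, the query $(1-\eta)g(\bx,y)-\eta g(\bx,-y)$ has coordinates in $[-1,1]$. Its noisy mean is $1-2\eta$ times the noiseless mean of $g$. So the algorithm can be run on the noisy distribution, with its tolerance multiplied by $1-2\eta$. Theorem~\ref{thm:merge} with $r=O(1)$ and $\delta=\gamma/2$ gives item 1. \qed

\section{Proofs from Section~\ref{sec:stairs}}\label{app:stairs}

\subsection{Proof of Theorem~\ref{thm:redex}}

Assume by induction that the first $t-1$ layers chose $\pi_1,\dots,\pi_{t-1}$, so that $u_{t-1}=\chi_{S_{t-1}}$. The products of two coordinates of $\Psi$ are the characters $1$, $x_ix_j$ and $u_{t-1}x_i$. The only stairs that can appear among them are $\chi_{S_2}$, $\chi_{S_{t-2}}$ and $\chi_{S_t}$. So the projection $p$ of $f_\pi$ on their span is a sum of at most three such products, each with coefficient $1/L$. It is represented by a symmetric $A$ of trace norm at most $3/L\le1$, which is feasible with $R=|A|$.

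By Pythagoras' theorem, the polynomial fitted by any solution is within $1/(3L)$ of $p$ in $L^2$. For $i\notin S_{t-1}$, the coefficient of $u_{t-1}x_i$ in $p$ is $1/L$ if $i=\pi_t$ and $0$ otherwise. So layer $t$ chooses $\pi_t$. The feasible set has diameter $O(1)$ and the loss is $O(d^2)$-Lipschitz on it, so the cost is $O(d^4)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We view both problems on the input space $(\{\pm1\}^d)^{b+1}$, where a method for the noisy staircase ignores the last $b$ blocks. Draw $\pi$ uniformly. Write $\pi_{\le j}=(\pi_1,\dots,\pi_j)$ and $f^{j}=\frac1L\sum_{i\le j}\chi_{S_i}$.

\begin{lemma}\label{lem:hide}
Let $c\ge1$ and $j+c\le L$. Let $g$ be a vector-valued function of the input that is determined by $\pi_{\le j}$ and satisfies $\E_\mu\|g\|^2\le1$. Then for $p\in\{f_\pi,h_\pi\}$,
\[
\E_\pi\left\|\E_\mu\big[(p-f^{j+c})\,g\big]\right\|\le L\,(c/L)^{c/2}.
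\]
\end{lemma}

\begin{proof}
Expanding the indicator of $J=i$ as a product of $b$ factors $(1\pm\chi_{S_L}(\bx^u))/2$ gives
\[
h_\pi=f_\pi(\bx)+\frac1L\sum_{i=1}^L\ \sum_{\emptyset\ne U\subseteq[b]}\pm\,\chi_{S_i}(\bx)\prod_{u\in U}\chi_{S_L}(\bx^u).
\]
So $p-f^{j+c}$ is a sum of at most $L^2$ characters with coefficients $\pm1/L$. Each of these characters determines a set $S_i$ with $i\ge j+c$. Given $\pi_{\le j}$, that set is uniform among $\binom{d-j}{i-j}\ge\binom{L+c}{c}\ge(L/c)^c$ sets, where we used $i-j\ge c$ and $d-i\ge L$. Thus each character $\chi$ in the sum equals any fixed character with conditional probability at most $(c/L)^c$. By Parseval's identity, $\E_\pi\|\E_\mu[\chi g]\|^2\le(c/L)^c$. The lemma follows from Jensen's inequality and the triangle inequality.
\end{proof}

\paragraph{Parameters.}
Let $a=\frac1{500}\sqrt{d/k}\ge1$, and set
\[
N=d^a,\qquad\tau=N^{-4},\qquad T=\lceil36a\rceil,\qquad c=\lceil28a\rceil,\qquad\rho=L^{-1/8},\qquad\eta=\frac{1-\rho}2 .
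\]
We have $T\le37a$, $c\le29a$ and $c/L\le d^{-1/2}$. For large $d$ we also have $q\le2\rho\le d^{-1/9}\le1/2$. Hence
\begin{equation}\label{eq:params}
q^T\le\tau,\qquad L(c/L)^{c/2}\le d^{1-7a}\le\frac{\tau}{d^2},\qquad(kT+1)c\le1102\,ka^2\le\frac L{100}.
\end{equation}
Let $\bar f$ be $f_\pi$ clipped to $[-\rho,\rho]$. The stairs $\chi_{S_i}(\bx)$ are independent uniform signs. So by Hoeffding's inequality, for large $d$,
\begin{equation}\label{eq:clip}
\E_\mu|f_\pi-\bar f|\le2\exp(-L^{3/4}/2)\le d^{-4\sqrt d}\le\tau .
\end{equation}

Given a normalized program and a function $p$ from inputs to $[-1,1]$, let $F_p$ be $\bar\ell_\Dcal$ for the distribution in which the label has conditional mean $p$. Then
\begin{equation}\label{eq:grad}
\nabla F_p(\theta)-\nabla F_{p'}(\theta)=\E_\mu\big[(p-p')\,g_\theta\big],\qquad g_\theta=\tfrac12\big(\nabla\bar\ell(\theta;\cdot,1)-\nabla\bar\ell(\theta;\cdot,-1)\big),
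\end{equation}
and $\|g_\theta\|\le1$ pointwise.

\paragraph{The ideal run.}
Fix the random bits of the method. We keep a counter $j$, which starts at $0$ and is never reset. We answer each program by running Algorithm~\ref{alg} with the above $\eta$ and $T$. When the algorithm needs a gradient at $\theta$, we supply $\nabla F_{f^{j+c}}(\theta)$ and then increase $j$ by $c$. We return $\theta_T$ to the method, whether or not it is a solution. By induction, everything computed so far is always determined by $\pi_{\le j}$. By \eqref{eq:params}, $j+c\le L/100$ throughout.

The run visits $k(T+1)$ points. Call $\pi$ \emph{good} if for each visited point $\theta$, with $j$ the value of the counter when it is reached,
\begin{equation}\label{eq:good}
\|\nabla F_p(\theta)-\nabla F_{f^{j+c}}(\theta)\|\le\tau\qquad\text{for both }p\in\{f_\pi,h_\pi\}.
\end{equation}
These are $2k(T+1)\le d$ conditions. By Lemma~\ref{lem:hide}, \eqref{eq:params}, \eqref{eq:grad} and Markov's inequality, each fails with probability at most $d^{-2}$. So $\pi$ is good with probability at least $1-1/d$.

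\paragraph{For good $\pi$, the returned points are solutions.}
Fix one of the programs. By \eqref{eq:clip}, \eqref{eq:grad} and \eqref{eq:good}, the supplied gradients are within $2\tau$ of those of $F_{\bar f}$. The distribution with conditional mean $\bar f$ is $\eta$-noisy. So Lemma~\ref{lem:descent} gives
\[
F_{\bar f}(\theta_T)-\min_\Theta F_{\bar f}\le8\tau .
\]
Let $u\in\Theta$ and $s=1/(4N^2)$. Since $\nabla F_{\bar f}$ is $N$-Lipschitz,
\[
-8\tau\le F_{\bar f}\big(\theta_T+s(u-\theta_T)\big)-F_{\bar f}(\theta_T)\le s\inner{\nabla F_{\bar f}(\theta_T),u-\theta_T}+\frac{Ns^2}2 .
\]
Hence $\inner{\nabla F_{\bar f}(\theta_T),\theta_T-u}\le32N^2\tau+\frac1{8N}$. Now let $p\in\{f_\pi,h_\pi\}$. By \eqref{eq:good} at $\theta_T$ and by \eqref{eq:clip}, we have $\|\nabla F_p(\theta_T)-\nabla F_{\bar f}(\theta_T)\|\le3\tau$. As $F_p$ is convex,
\[
F_p(\theta_T)-F_p(u)\le\inner{\nabla F_p(\theta_T),\theta_T-u}\le\frac{35}{N^2}+\frac1{8N}\le\frac1{2N}.
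\]
By \eqref{eq:smooth}, $\theta_T$ is a solution in both problems.

\paragraph{Conclusion of the proof.}
The output $h$ of the ideal run is determined by $\pi_{\le j}$ for $j=kTc$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:hide}, for $p\in\{f_\pi,h_\pi\}$,
\[
\E_\pi\E_\mu[ph]\le\frac{\sqrt{j+c}}L+\frac\tau{d^2}\le\frac{0.1}{\sqrt L}+\frac1d .
\]
Consider the solver that computes the point of the ideal run, returns it if it is a solution, and returns an exact minimizer otherwise. It is valid, and it uses only $\pi$ and the submitted programs. For good $\pi$, the real run equals the ideal run. Correlations lie in $[-1,1]$, so the real output has expected correlation at most $0.1/\sqrt L+3/d\le0.2/\sqrt L$. This holds for all values of the random bits. Averaging over them, it holds for some $\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Round $k$ down to a power of two, and write $L/k=cr$ with integers $r\le c\le2r$. Each stage will find $r$ blocks of $c$ consecutive entries of $\pi$. We apply Lemma~\ref{lem:merge} with the $\ell_1$ norm and $n=d^c$, where $C$ is the simplex indexed by the tuples $\alpha\in[d]^c$. Let $\kappa=d^{-5}$ and
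\[
\Omega(u)=2\kappa\sum_\alpha\left(u_\alpha+\tfrac1n\right)\ln\left(u_\alpha+\tfrac1n\right).
\]
The numbers $u_\alpha+1/n$ sum to $2$. So by Cauchy--Schwarz, $\nabla^2\Omega[v,v]=2\kappa\sum_\alpha v_\alpha^2/(u_\alpha+1/n)\ge\kappa\|v\|_1^2$. The partial derivatives of $\Omega$ are bounded by $2\kappa(1+\ln n)\le1$. The values of $\Omega$ on $C$ differ by at most $4\kappa\ln n\le4d^{-3}$.

The gates are $\phi_{t,\alpha}(u)=\phi(u_\alpha)$, for a fixed $C^2$ function $\phi:\reals\to[0,1]$ that is $0$ below $0.6$ and $1$ above $0.9$. Their supports are disjoint on the simplex, and $\Lambda=O(1)$.

Given the earlier blocks, of this stage and of the previous ones, let $S$ be the set of their entries. If $\alpha$ consists of distinct indices outside $S$, let coordinate $\alpha$ of the map $g$ be
\[
\frac yc\sum_{i=1}^c\chi_{S\cup\{\alpha_1,\dots,\alpha_i\}}(\bx),
\]
and otherwise let it be $0$. Suppose that $S=S_j$. The mean of this coordinate is $1/L$ for $\alpha^*=(\pi_{j+1},\dots,\pi_{j+c})$. For every other tuple it is smaller by at least $1/(cL)\ge4/d^2$. Comparing the minimizer $u$ of $\Omega(u)-\inner{u,\E g}$ with the vertex $\alpha^*$ gives $(1-u_{\alpha^*})\cdot4/d^2\le4d^{-3}$. So $u_{\alpha^*}\ge0.9$, and the true blocks form a clean path. By Lemma~\ref{lem:merge} each stage recovers its $r$ blocks, with cost and dimension $d^{c+O(r)}=d^{O(\sqrt{d/k})}$. \qed

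\section{Proofs from Section~\ref{sec:ext}}\label{app:sharp}

We prove Theorem~\ref{thm:sharp}. Let $\lambda=1/(4r)$, and let $Q$ be a prime between $8d/\lambda^3$ and $16d/\lambda^3$. For $s\subseteq[d]$, let $P_s(X)=\sum_{i\in s}X^{i-1}$, a polynomial over $\F_Q$. Two different such polynomials agree on at most a fraction $d/Q\le\lambda^2/2$ of $\F_Q$.

An input is a tuple $(t,j,\sigma,\bx)$ with independent entries. The \emph{level} $t$ equals $r+1$ with probability $1/2$, and is otherwise uniform in $[r]$. The entries $j,\sigma\in\F_Q$ and $\bx\in\{\pm1\}^d$ are uniform. A target is given by secrets $s_1,\dots,s_r\subseteq[d]$. With $s_0=\emptyset$, it is
\[
h^*(t,j,\sigma,\bx)=\begin{cases}\chi_{s_{t-1}}(\bx)&\text{if $t=r+1$ or $\sigma=P_{s_t}(j)$,}\\-\chi_{s_{t-1}}(\bx)&\text{otherwise.}\end{cases}
\]
Thus level $t\le r$ holds an encoding of $s_t$, masked by the parity of $s_{t-1}$.

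\subsection{The convex program}

\begin{lemma}\label{lem:list}
Let $(u_i)_{i\in\F_Q}$ be distributions on $\F_Q$. At most $2/\lambda^2$ sets $s$ satisfy $\frac1Q\sum_iu_i(P_s(i))>\lambda$, and they can be listed in polynomial time.
\end{lemma}

\begin{proof}
The first claim is the Johnson bound. In $\reals^{Q\times Q}$, let $u=Q^{-1/2}(u_i)_i$, and let $e_s$ be $Q^{-1/2}$ times the indicator of the graph of $P_s$. Then $\|u\|\le1$, $\|e_s\|=1$, and $\inner{e_s,e_{s'}}\le\lambda^2/2$ for $s\ne s'$. If $K\ge1$ sets satisfy the condition, then summing over them gives $K\lambda<\inner{u,\sum e_s}\le\sqrt{K+K^2\lambda^2/2}$. Hence $K<2/\lambda^2$.

Given $n$ points of $\F_Q^2$, the algorithm of \citet{gs} lists in polynomial time all polynomials of degree less than $d$ that pass through more than $\sqrt{dn}$ of them. Apply it to the at most $2Q/\lambda$ points $(i,\sigma)$ with $u_i(\sigma)\ge\lambda/2$. Every $P_s$ as in the lemma passes through more than $\lambda Q/2\ge\sqrt{2dQ/\lambda}$ of these points.
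\end{proof}

We describe a program that finds $s_1,\dots,s_m$ from $s_0$. The later stages are the same, with the levels shifted, and with fewer levels if fewer than $m$ remain.

For $0\le t\le m$ and $j\in\F_Q$, the program has a distribution $v_{t,j}$ on $\F_Q$, which is a guess for $P_{s_t}(j)$. We fix $v_{0,j}$ to be the point mass at $P_{s_0}(j)$. For $t\in[m]$ and $i,j\in\F_Q$, it also has a distribution $W_{t,i,j}$ on $\F_Q^2$ with marginals $v_{t-1,i}$ and $v_{t,j}$. These constraints define a polytope $\Theta$ of dimension and diameter $\poly(r,d)$. Define the linear functions
\[
M_{t,j,\sigma}(s)=\frac1Q\sum_iW_{t,i,j}(P_s(i),\sigma)-\lambda v_{t,j}(\sigma),
\]
and the weights $w_t=\big(q(1-\lambda)^2\big)^{t-1}$. The loss is zero on levels $t>m$. On the other levels it is
\[
\ell\big(\theta;(t,j,\sigma,\bx),y\big)=w_t\sum_{s:\ y\chi_s(\bx)=-1}\big[M_{t,j,\sigma}(s)\big]_+ .
\]
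This loss is convex. If $v_{t,j}(\sigma)=0$, all its terms vanish. Otherwise, apply Lemma~\ref{lem:list} to $u_i=W_{t,i,j}(\cdot,\sigma)/v_{t,j}(\sigma)$. It shows that at most $2/\lambda^2$ terms are positive, and that the loss can be evaluated in polynomial time. Each term is $1$-Lipschitz, so the loss is $4/\lambda^2$-Lipschitz on $\Theta$.

We have $\ell_\Dcal=\frac1{2rQ}\sum_{t\le m}w_t\Phi_t$, where
\[
\Phi_t=\E_j\sum_\sigma\sum_s\Pr\big(y\chi_s(\bx)=-1\mid t,j,\sigma\big)\,\big[M_{t,j,\sigma}(s)\big]_+ .
\]
Write $\sigma_j=P_{s_t}(j)$. For $s=s_{t-1}$, the probability above is $\eta$ if $\sigma=\sigma_j$ and $1-\eta$ otherwise.

Let $\theta^\circ\in\Theta$ consist of the point masses at the true values. At $\theta^\circ$ we have $M_{t,j,\sigma}(s)=0$ for $\sigma\ne\sigma_j$. We also have $M_{t,j,\sigma_j}(s)\le\lambda^2/2-\lambda<0$ for $s\ne s_{t-1}$, and $M_{t,j,\sigma_j}(s_{t-1})=1-\lambda$. So $\Phi_t(\theta^\circ)=\eta(1-\lambda)$.

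For a general $\theta\in\Theta$, let $\delta_t=1-\E_j\,v_{t,j}(P_{s_t}(j))\ge0$, and note that $\delta_0=0$. The constraints on the marginals give
\[
\sum_\sigma M_{t,j,\sigma}(s_{t-1})=1-\delta_{t-1}-\lambda,\qquad M_{t,j,\sigma_j}(s_{t-1})\le(1-\lambda)\,v_{t,j}(\sigma_j).
\]
We keep only the terms with $s=s_{t-1}$ and use $[u]_+\ge u$. This gives
\begin{align*}
\Phi_t(\theta)&\ge(1-\eta)(1-\lambda-\delta_{t-1})-(1-2\eta)(1-\lambda)(1-\delta_t)\\
&=\Phi_t(\theta^\circ)+(1-\eta)\big(q(1-\lambda)\delta_t-\delta_{t-1}\big).
\end{align*}
In the sum $\sum_tw_t\big(q(1-\lambda)\delta_t-\delta_{t-1}\big)$, the coefficient of $\delta_t$ for $t\in[m]$ is at least
\[
w_tq(1-\lambda)-w_{t+1}=\lambda q^t(1-\lambda)^{2t-1}\ge\lambda q^m/2 .
\]
Since $1-\eta\ge1/2$, we conclude that
\[
\ell_\Dcal(\theta)-\ell_\Dcal(\theta^\circ)\ge\frac{\lambda q^m}{8rQ}\max_t\delta_t .
\]
Take $\epsilon=\lambda q^m/(32rQ)$, so that the cost is $\poly(r,d)\cdot q^{-m}$. Every solution has $\delta_t\le1/4$ for all $t$. Then $s_t$ is the unique $s$ with $\E_j\,v_{t,j}(P_s(j))\ge3/4$, because for two different sets these averages sum to at most $1+\lambda^2/2$. This proves item 1.

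\subsection{The lower bound}

Let $T=m-1\ge1$, so that $kT\le r-1$. Let $N=q^{-T}/16$ and $\tau=\eta/(4N)\ge\eta q^r$. Draw the secrets uniformly and independently, and fix the random bits of the method. The label has conditional mean $p=(1-2\eta)h^*$. Let $p^i$ equal $p$ on the levels $t\le i$ and zero on the others, so that $p^i$ is determined by $s_1,\dots,s_i$.

As in Appendix~\ref{app:stairs}, we define an ideal run that answers each program with $T$ steps of Algorithm~\ref{alg}. The $i$-th gradient overall is computed from $F_{p^i}$. So the program and the point $\theta$ at which it is computed are determined by $s_1,\dots,s_{i-1}$.

Fix $(t,j,\sigma)$ with $t>i$. As a function of $\bx$, $p$ equals $\pm(1-2\eta)\chi_{s_{t-1}}$, and $s_{t-1}$ is uniform and independent of the function $g_\theta$ in \eqref{eq:grad}. By Parseval's identity, $\|\E_\bx[p\,g_\theta]\|$ has expectation at most $2^{-d/2}$. Averaging over $(t,j,\sigma)$,
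\[
\E\,\|\nabla F_p(\theta)-\nabla F_{p^i}(\theta)\|\le2^{-d/2}.
\]
By Markov's inequality, all $kT$ gradients are $\tau$-accurate except with probability $r2^{-d/2}/\tau\le0.01$. In that case Lemma~\ref{lem:descent} and \eqref{eq:smooth} show that all the returned points are solutions.

The output of the ideal run is independent of $s_r$. So on level $r+1$ its expected correlation with $\chi_{s_r}$ is at most $2^{-d/2}\le0.01$, and its expected error is at least $\frac12\cdot\frac{0.99}2$. Consider the solver that returns the ideal point when it is a solution, and an exact minimizer otherwise. Under this solver the expected error is at least $0.2475-0.01>1/5$. Averaging over the random bits, this holds for some target, which proves item 2. \qed

\end{document}
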